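# Short Proofs Separating the Strong, Weak, and Very Weak Finite Context Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Kanazawa and Yoshinaka's theorem that some language has a context-free grammar with the *very weak 2-finite context property* but none with the *weak finite context property*. Along the way we reprove their separation of the weak finite context and kernel properties from the strong ones, with kernels of size one instead of two. Both results come from one lemma, proved by ordinary pumping.

**Keywords:** distributional learning, finite context property, finite kernel property, context-free languages, pumping lemma

## 1 Introduction

The distributional learning algorithms of Clark [2] and Yoshinaka [10] represent each nonterminal of a context-free grammar by a finite set of contexts or a finite set of strings. Grammars that admit such representations are said to have the *finite context property (FCP)* or the *finite kernel property (FKP)*. Yoshinaka [11] asked whether the *strong* and *weak* forms of the FCP define the same languages. Kanazawa [5] and Kanazawa and Yoshinaka [6, Theorem 9] showed that they do not, and likewise for the FKP. The latter paper also introduced the *very weak* FCP, which describes exactly when the context-based learner succeeds, and separated it from the weak FCP [6, Theorem 14]. Later work has extended that learner to larger classes [7,8], but we know of no other proofs of the separations.

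The proofs in [6] are laborious in two places. To find a suitable nonterminal in an arbitrary grammar, they apply Ogden's lemma three times to one derivation tree and obtain two independently pumpable parts. To show that a particular grammar has the required property, they determine the language of each nonterminal and find contexts (and, for the first separation, a kernel) for it. There are nine nonterminals in the first grammar and twelve in the second.

We avoid both steps. First, we choose a language in which small and large values of a single exponent impose different constraints, so that one pumpable part suffices. Second, we give the auxiliary nonterminals their own terminal symbols, which serve as their contexts and kernels whatever their productions are. Only one closure is then left to compute. The second language is obtained from the first by adding the non-palindromes, preceded by a marker.

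The overall strategy is that of [5,6]. From there we take the idea of a symbol that can always be replaced by any string $b^ic^id^i$, and the idea of enlarging the language so that infinitely many contexts are needed to exclude these strings. Terminals that belong to a single nonterminal are the *anchors* of Stratos et al. [9] and Clark and Fijalkow [4]. No result of these papers is used below.

## 2 Preliminaries

A context-free grammar (CFG) is written $G=(N,\Sigma,P,I)$, where $I\subseteq N$ is the set of initial nonterminals. Empty and unit productions are allowed. The terminal strings derivable from $A\in N$ form the set $L(G,A)$, and $L(G)=\bigcup_{A\in I}L(G,A)$. The empty string is $\varepsilon$, and the reversal of $x$ is $x^R$.

A family $(X_A)_{A\in N}$ of subsets of $\Sigma^*$ is a *sound pre-fixed point (SPP)* of $G$ if $\bigcup_{A\in I}X_A=L(G)$ and
$$X_A\supseteq w_0X_{A_1}w_1\cdots X_{A_n}w_n$$
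for every production $A\to w_0A_1w_1\cdots A_nw_n$. The family $(L(G,A))_{A\in N}$ is always an SPP.

We use the closure of the context-free languages under union, concatenation, and intersection with regular sets [1]. We also use the pumping lemma in the following form. For any CFG $G$, every sufficiently long string of $L(G)$ can be written $uxwyv$, with $xy\neq\varepsilon$, so that
$$S\Rightarrow^* uEv,\qquad E\Rightarrow^* xEy,\qquad E\Rightarrow^* w \tag{1}$$
for some $S\in I$ and $E\in N$. This requires no normal form: in a smallest derivation tree of a long string, some path repeats a nonterminal, and minimality gives $xy\ne\varepsilon$.

## 3 The Finite Context and Kernel Properties

We recall the definitions from [3,6]. Fix a language $L\subseteq\Sigma^*$. A *context* is a pair $(u,v)$ of strings, and it *accepts* $x$ if $uxv\in L$. For a set $C$ of contexts and a set $K$ of strings, put
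$$C^{\triangleleft}=\{x\mid uxv\in L\text{ for all }(u,v)\in C\},\qquad K^{\triangleright}=\{(u,v)\mid uKv\subseteq L\}.$$
Sets of the form $C^{\triangleleft}$ are called *closed*. The least closed set containing $K$ is its *closure* $K^{\triangleright\triangleleft}$. A set is *$k$-context-generated* if it equals $C^{\triangleleft}$ with $|C|\le k$, and *$k$-kernel-generated* if it equals $K^{\triangleright\triangleleft}$ with $|K|\le k$.

Taking these notions relative to $L(G)$, a CFG $G$ has

- the *strong $k$-FCP* if every $L(G,A)$ is $k$-context-generated;
- the *weak $k$-FCP* if every $L(G,A)^{\triangleright\triangleleft}$ is $k$-context-generated;
- the *very weak $k$-FCP* if it has an SPP all of whose components are $k$-context-generated.

The three forms of the *$k$-FKP* are defined in the same way from $k$-kernel-generated sets. Omitting $k$ means "for some $k$". Either strong property implies that every $L(G,A)$ is closed.

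## 4 An Unavoidable Nonterminal

Write $z_i=b^ic^id^i$ for $i\ge0$, and let
$$\begin{aligned}
\Sigma_0&=\{a,b,c,d,e,\diamond\},\\
M&=\{a^mb^ic^jd^ke^n\mid (m\le i\text{ and }j=k)\text{ or }(i=j\text{ and }k\le n)\},\\
L_0&=\{a^n\diamond e^n\mid n\ge0\}\cup M.
\end{aligned}$$
Each alternative in $M$ compares two disjoint pairs of adjacent blocks, so $M$ is context-free. Since $n\le i$ or $i\le n$, we have
$$a^nz_ie^n\in M\quad\text{for all }n,i\ge0. \tag{2}$$
Thus $\diamond$ can always be replaced by $z_i$ in $L_0$. The next lemma finds, in any grammar, a nonterminal within which this replacement fails.

**Lemma 1.** *Let $H$ be a CFG with $L(H)\cap\Sigma_0^*=L_0$. There are a nonterminal $E$ and numbers $q,r\ge0$ such that*

(i) *$a^q\diamond e^r\in L(H,E)$;*

(ii) *$a^qz_ie^r\in L(H,E)$ for only finitely many $i$;*

(iii) *every string in $L(H,E)$ is a substring of a string in $L(H)$ that begins with $a$.*

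*Proof.* For large $p$, write $a^p\diamond e^p=uxwyv$ as in (1). All strings $ux^nwy^nv$ lie in $L_0$. No string of $L_0$ contains $\diamond$ twice, so each of $x,y$ lies in $a^*\cup e^*$. Then $uwv$ contains $\diamond$ and therefore has equally many $a$'s and $e$'s, and hence so does $xy$. It follows that $x=a^h$ and $y=e^h$ for some $h\ge1$, that $u\in a^*$ and $v\in e^*$, and that $w=a^q\diamond e^r$ for some $q,r$. This gives (i), and $S\Rightarrow^*uxEyv$ gives (iii).

For (ii), it suffices to show that the context-free language
$$Y=L(H,E)\cap a^qb^*c^*d^{p+1}d^*e^r$$
is finite. Let $a^qb^ic^jd^ke^r\in Y$. Using this string in place of $w$, we get
$$a^nb^ic^jd^ke^n\in M\quad\text{for }n=p,\ p+h,\ p+2h,\dots$$
For $n=p<k$, the second alternative in $M$ fails, so $j=k$. For $n>i$, the first fails, so $i=j$. Hence $Y\subseteq\{a^qz_ie^r\mid i\ge0\}$. No string can be pumped within this set: each of the two pumped factors would be a power of one letter, whereas the numbers of $b$'s, $c$'s, and $d$'s would all have to grow. So $Y$ is finite. $\square$

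## 5 The Strong vs. Weak Properties

The set $\{z_i\mid i\ge0\}$ is the intersection of the context-free languages
$$Z_1=\{b^ic^id^k\mid i,k\ge0\},\qquad Z_2=\{b^ic^kd^k\mid i,k\ge0\}.$$
Take any CFGs over $\{a,b,c,d,e\}$ for $M,Z_1,Z_2$, with pairwise disjoint sets of nonterminals and with start symbols $B_0,B_1,B_2$, respectively. Form $G$ from their productions by adding, for new nonterminals $S,D,D_1,D_2$,
$$\begin{aligned}
S&\to D\mid B_0, &\qquad D_1&\to aD_1e\mid\diamond\mid B_1,\\
D&\to aDe\mid\diamond, & D_2&\to aD_2e\mid\diamond\mid B_2,
\end{aligned}$$
and then, for distinct new terminals $t_A$ and $\#_A$,
$$\begin{aligned}
A&\to t_A&&\text{for every nonterminal }A\ne D,\\
S&\to\#_AA&&\text{for every nonterminal }A\notin\{S,D\}.
\end{aligned}$$
The only initial nonterminal is $S$. Let $L=L(G)$, and let $\Sigma$ be the terminal alphabet of $G$. A derivation of a string in $\Sigma_0^*$ uses neither of the last two kinds of production, so $L\cap\Sigma_0^*=L_0$.

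The symbol $\#_A$ occurs in just one production, and $S$ occurs on no right-hand side. Hence, relative to $L$,
$$L(G,S)=\{(\varepsilon,\varepsilon)\}^{\triangleleft},\qquad L(G,A)=\{(\#_A,\varepsilon)\}^{\triangleleft}\quad\text{for }A\notin\{S,D\}. \tag{3}$$

To deal with $D$, let
$$X=\{a^n\diamond e^n\mid n\ge0\}\cup\{a^nz_ie^n\mid n,i\ge0\}.$$
No nonterminal is reachable from both $D_1$ and $D_2$, so a string derived from both contains none of the new terminals. Since $Z_1\cap Z_2=\{z_i\mid i\ge0\}$, this gives
$$X=L(G,D_1)\cap L(G,D_2)=\{(\#_{D_1},\varepsilon),(\#_{D_2},\varepsilon)\}^{\triangleleft}. \tag{4}$$
From the definition of $X$ and (2),
$$\{\diamond\}\cup aXe\subseteq X\subseteq L. \tag{5}$$
The contexts that accept $\diamond$ are $(a^n,e^n)$, $(\#_{D_1}a^n,e^n)$, and $(\#_{D_2}a^n,e^n)$, for $n\ge0$. By (4) and (5), each of them accepts all of $X$. That is,
$$u\diamond v\in L\quad\text{implies}\quad uXv\subseteq L. \tag{6}$$

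**Lemma 2.** *No CFG for $L$ has the strong FCP or the strong FKP.*

*Proof.* Given a CFG $H$ for $L$, take $E,q,r$ from Lemma 1. A context that accepts all of $L(H,E)$ accepts $a^q\diamond e^r$, and by (6) it accepts every $a^qz_ie^r$. So all these strings lie in $L(H,E)^{\triangleright\triangleleft}$. Only finitely many lie in $L(H,E)$, which is therefore not closed. $\square$

**Lemma 3.** *The grammar $G$ has the weak 2-FCP and the weak 1-FKP.*

*Proof.* Let $A\neq D$. In a derivation of a string of $L$, each occurrence of $t_A$ comes from $A\to t_A$, so it can be replaced by any string in $L(G,A)$. Thus $L(G,A)\subseteq\{t_A\}^{\triangleright\triangleleft}$. Equality holds because $L(G,A)$ contains $t_A$ and is closed by (3). So $L(G,A)$ is its own closure, and is 1-context-generated and 1-kernel-generated.

For $D$, we have
$$X\subseteq\{\diamond\}^{\triangleright\triangleleft}\subseteq L(G,D)^{\triangleright\triangleleft}\subseteq X.$$
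The first inclusion is (6). The others hold because $\{\diamond\}\subseteq L(G,D)\subseteq X$ and $X$ is closed by (4). So $L(G,D)^{\triangleright\triangleleft}=X$ is 1-kernel-generated and, by (4), 2-context-generated. $\square$

Lemmas 2 and 3 give the following, which implies [6, Theorem 9].

**Theorem 4.** *Some language is generated by a CFG with both the weak 2-FCP and the weak 1-FKP, but by no CFG with the strong FCP or the strong FKP.*

## 6 The Weak vs. Very Weak Finite Context Property

Keep $G,L,\Sigma,X$ from Section 5. For a new symbol $\%$, let
$$\Sigma'=\Sigma\cup\{\%\},\qquad L'=L\cup\{\%w\mid w\in(\Sigma')^*,\ w\ne w^R\}.$$
In this section, acceptance and the operators $\triangleright,\triangleleft$ refer to $L'$.

**Lemma 5.** *Some CFG for $L'$ has the very weak 2-FCP.*

*Proof.* Form $G'$ by adding to $G$ two nonterminals $T,U$ and the productions
$$S\to\%T,\qquad T\to\sigma T\sigma\mid\sigma U\tau,\qquad U\to\varepsilon\mid\sigma U\qquad(\sigma,\tau\in\Sigma',\ \sigma\ne\tau).$$
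Here $U$ generates $(\Sigma')^*$, and $T$ generates the non-palindromes in the usual way. So $L(G')=L'$.

Assign $X$ to $D$, and $L(G',A)$ to every other nonterminal $A$. This is an SPP, because the only productions that mention $D$ are $S\to D$ and $D\to aDe\mid\diamond$, and (5) covers these.

All strings in $L'\setminus L$ begin with $\%$, so each context $(\#_A,\varepsilon)$ accepts the same strings as before. Thus (3) and (4) still describe the components for the nonterminals of $G$ other than $S$. The remaining components are
$$L(G',S)=\{(\varepsilon,\varepsilon)\}^{\triangleleft},\qquad L(G',T)=\{(\%,\varepsilon)\}^{\triangleleft},\qquad L(G',U)=\{(\%a,b)\}^{\triangleleft},$$
the last because no string of the form $awb$ is a palindrome. $\square$

**Lemma 6.** *No CFG for $L'$ has the weak FCP.*

*Proof.* We first check that
$$u\diamond v\in L'\quad\text{implies}\quad uz_iv\in L'\text{ for all }i>|uv|. \tag{7}$$
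If $u\diamond v\in L$, this follows from (6). Otherwise $u=\%u'$. For $i>|uv|$, the string $u'z_iv$ has exactly one occurrence of $c^i$, with $b$ on its left and $d$ on its right. So it is not a palindrome, and (7) holds.

Now let $H$ be a CFG for $L'$. Since $L'\cap\Sigma_0^*=L_0$, we may take $E,q,r$ from Lemma 1. Part (iii) gives $L(H,E)\subseteq\Sigma^*$.

Suppose that $L(H,E)^{\triangleright\triangleleft}=C^{\triangleleft}$ with $C$ finite. By (i), every context in $C$ accepts $a^q\diamond e^r$. By (7), it follows that $a^qz_ie^r\in C^{\triangleleft}$ for all large $i$. By (ii), one of these strings, say $x$, lies outside $L(H,E)$.

For $y\in\Sigma^*$, the string $y\%x^R$ contains a single $\%$, so it is a palindrome exactly when $y=x$. Hence the context $(\%,\%x^R)$ accepts all of $L(H,E)$ but does not accept $x$. This contradicts $x\in C^{\triangleleft}=L(H,E)^{\triangleright\triangleleft}$. $\square$

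Lemmas 5 and 6 give [6, Theorem 14].

**Theorem 7.** *Some language is generated by a CFG with the very weak 2-FCP, but by no CFG with the weak FCP.*

## 7 Conclusion

Both separations rest on a nonterminal that derives $a^q\diamond e^r$ but only finitely many of the strings $a^qz_ie^r$. Relative to $L$, no context of this nonterminal excludes any of the missing strings, so the strong properties fail. Relative to $L'$, every missing string is excluded by some context of the nonterminal, but each such context excludes only finitely many, so the weak FCP fails. The cost of the shorter argument is a larger terminal alphabet than in [6], a quantity that neither theorem restricts.
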